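# Anchor Replay: Reproducing Synchronous SGD on Smooth Polyak–Łojasiewicz Objectives in a Near-Optimal Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that hide communication delays in distributed stochastic gradient descent (SGD) usually change the model being trained. We ask how many communication rounds are needed to obtain the iterates of fully synchronous SGD themselves. We consider sufficiently smooth non-convex objectives that satisfy the Polyak–Łojasiewicz inequality on the basin of the initial point, a standard model of overparameterized training. The gradient noise is bounded, Lipschitz and independent across steps. The data may be arbitrarily non-IID across workers.

For unbiased gradients with noise level $\nu$ and a learning rate $\gamma$ below an inverse-polylogarithmic threshold, our algorithm executes $K$ synchronous steps, up to a negligible error per step, in $\tilde O(1+\gamma^2\nu^2K)$ rounds. It uses $\tilde O(K)$ gradient evaluations per worker, and neither bound depends on the dimension. At the usual learning rate $\gamma\asymp\sqrt{m/K}$ for $m$ independent workers, it recovers every iterate to polynomial accuracy in polylogarithmically many rounds. We prove a lower bound for all randomized protocols in high dimension, which matches the round complexity up to logarithmic factors and regularity constants.

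## 1. Introduction

Fully synchronous SGD averages the workers' gradients after every step. If a gradient takes one unit of time and an all-reduce has latency $D$, then $K$ steps take time $K(1+D)$. Overlap-Local-SGD, due to Wang, Liang and Joshi [1], hides this latency behind local updates and pulls the local models towards a shared anchor. At the learning rate $\gamma\asymp\sqrt{m/K}$, its convergence theorem requires $\Omega(\sqrt{mK})$ rounds and bounds the average squared gradient norm.

The experiments in [1] pursue a stronger goal, which is to retain the test accuracy of synchronous training. A bound on the gradient norm does not address this goal. In an overparameterized model, the minimizers form a manifold whose points can generalize very differently. SGD reaches the manifold in about $1/\gamma$ steps and then moves along it on a time scale of $m/\gamma^2$ steps [2, 3]. At the learning rate above, this second phase is almost the whole run. Local updates alter the motion once the communication period is of order $1/\gamma$ [4].

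We therefore ask for the synchronous trajectory itself. There are two obstacles. The dynamics does not contract along the manifold, so a late part of the run cannot be recovered by restarting from a rough guess. Also, Picard iteration, the standard way to parallelize over time, handles only about $1/\gamma$ steps at once. It again needs about $\sqrt{mK}$ rounds.

In this paper we propose *Anchor Replay*. Under the assumptions of Section 4, its round complexity is governed by

$$\lambda=\gamma\beta+\gamma^2\nu^2, \tag{1}$$

where $\nu$ measures the noise in the averaged gradient. The number $\beta$ measures an optional weak drift, such as weight decay on a bounded basin.

- **Upper bound.** For small $\gamma$ and $\beta$, $\tilde O(1+\lambda K)$ rounds and $\tilde O(K)$ gradient evaluations per worker suffice (Theorem 1). No similarity between the workers' objectives is needed.
- **Hiding the delay.** At the learning rate of [1], with independent unbiased workers, $O(\log^4K)$ rounds recover all the iterates. For any fixed $a>0$, a latency $D\le K^{1-a}$ costs only a constant factor in running time (Corollary 1).
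- **Lower bound.** In high dimension, every randomized protocol needs $\Omega(\lambda K)-2$ rounds on some instance, even if it overlaps communication with computation (Theorem 2).

These results concern latency. The algorithm does not reduce the total traffic, and it stores many model-sized vectors. Our contribution is theoretical, and we report no experiments.

## 2. Proposed Algorithm

**Preliminaries.** At step $k$, worker $i$ has a mini-batch loss $f_k^{(i)}:\mathbb R^d\to\mathbb R$. The worker can evaluate the gradient of any of its own mini-batch losses at any point. With $f_k=\frac1m\sum_i f_k^{(i)}$, fully synchronous SGD is

$$x_{k+1}=x_k-\gamma\nabla f_k(x_k),\qquad 0\le k<K. \tag{2}$$

An *$\varepsilon$-replay* is a sequence with $\hat x_0=x_0$ and

$$\|\hat x_{k+1}-\hat x_k+\gamma\nabla f_k(\hat x_k)\|\le\gamma\varepsilon\qquad\text{for all }k<K.$$

Thus it is an execution of (2), on the same mini-batches, with gradients accurate to $\varepsilon$. We call the vector inside the norm the *residual*. A *round* is one all-reduce, which may carry many vectors. An algorithm with $W$ gradient evaluations per worker and $R$ rounds takes time $W+DR$.

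**Short runs.** A *run* is recursion (2) started from a given point at a given step. We approximate it by cutting its steps into segments of length $q$ and treating the segments in order. In a segment that starts from $y$ at step $t$, set $y_k^{0}=y$ and perform $S$ Picard sweeps

$$y_k^{s+1}=y-\gamma\sum_{j=t}^{k-1}\nabla f_j(y_j^{s}). \tag{3}$$

All evaluation points of a sweep are known when it begins, so a sweep takes one round. Any number of runs can share the same rounds.

**Anchor Replay.** We group the steps into blocks of length $\tau$. The first block is computed as a single run. The remaining blocks are grouped into windows of $N$ blocks, which are processed in order. The last block and the last window may be shorter.

Consider a window with starting point $x$. Let $\Psi_j$ be the map that applies (2) across its $j$-th block. Define

$$I_0=\Psi_0(x)-x,\qquad I_j(z)=\Psi_j(\Psi_{j-1}(z))-\Psi_{j-1}(z)\quad(j\ge1). \tag{4}$$

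Thus $I_j(z)$ runs SGD for two blocks and records only the displacement in the second. Write $\hat I_j$ for its approximation by (3).

Every worker keeps the same anchors $z_0,\dots,z_{N-1}$, one at the start of each block. Initially they all equal $x$. The following update is repeated $P$ times, with all increments computed together from the old anchors:

$$z_0^+=x,\qquad z_j^+=\Pi\Big(x+\hat I_0+\sum_{i=1}^{j-1}\hat I_i(z_{i-1})\Big)\quad(1\le j<N). \tag{5}$$

Here $\Pi$ is the projection onto the ball of radius $r$ around $x$. Finally, each block is run from its anchor, and these runs form the output. The endpoint of the last run starts the next window.

**Why the first block is discarded.** Informally, an error in an anchor has a normal component and a tangential component. The first block in (4) removes the normal component. The tangential component survives, but it shifts both ends of the second block almost equally. Hence $I_j$ depends only weakly on its argument. Moreover, this dependence has nearly zero mean, so the errors in the sum (5) mostly cancel. The algorithm never computes the manifold, a tangent space or a Hessian.

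## 3. Related Works

Local SGD [5], CoCoD-SGD [6], Overlap-Local-SGD [1] and recent overlapping methods [7, 8] modify the iteration and bound its optimization error. SymSGD [9] shares our aim of preserving the semantics of SGD. It does so to first order for linear learners, using Jacobians of the local updates.

Picard sweeps are standard in parallel sampling [10, 11]. There the number of rounds is at least proportional to the smoothness constant times the simulated time. Update (5) is related to parareal [12]. Relaxing fast variables before extrapolating slow ones is the idea of projective integration [13], and related ideas appear in micro–macro parareal [14]. Gonzalez et al. [15] connect the efficiency of parallel Newton methods for recurrences to the largest Lyapunov exponent. Our setting has non-contracting directions and allows only gradient evaluations. We know of no earlier polylogarithmic round bound for reproducing SGD in it.

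The slow motion of SGD along a manifold of minimizers was identified, in distribution and as $\gamma\to0$, in [2, 3, 4]. That analysis uses the smoothness of the limit map of the gradient dynamics [16]. We use the same idea, but need non-asymptotic, dimension-free estimates for two trajectories driven by the same samples. Our lower bound combines the alternating construction of Arjevani and Shamir [17] with hidden random directions, as in [18].

## 4. Convergence Analysis

The losses $f_0,f_1,\dots$ are independent, but need not be identically distributed. Let $F$ be a $C^5$ objective and put $\eta_k=\nabla f_k-\nabla F$. Fix $\Lambda\ge2$, $\Delta\in[1/\Lambda,\Lambda]$ and $0\le\beta\le\nu\le\Lambda$. Let $U$ be a connected component of $\{F\le F_*+\Delta\}$. We make the following assumptions, where $x,x'$ range over $U$ and derivatives are measured in operator norm.

1. On $\mathbb R^d$, $\nabla F$ is $\Lambda$-Lipschitz and every $\nabla f_k$ is $2\Lambda$-Lipschitz. Also $\|\nabla^jF(x)\|\le\Lambda$ for $j=3,4,5$.
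2. The Polyak–Łojasiewicz (PL) inequality $0\le F(x)-F_*\le\frac\Lambda2\|\nabla F(x)\|^2$ holds. The initial point lies in $U$ and satisfies $F(x_0)\le F_*+\Delta/4$.
3. Almost surely $\|\eta_k(x)\|\le\Lambda$. Also $\mathbb E\|\eta_k(x)\|^2\le\nu^2$ and $\mathbb E\|\eta_k(x)-\eta_k(x')\|^2\le\nu^2\|x-x'\|^2$.
4. $\|\mathbb E\eta_k(x)\|\le\beta$ and $\|\mathbb E\eta_k(x)-\mathbb E\eta_k(x')\|\le\beta\|x-x'\|$.

Only the averaged losses appear, so the heterogeneity of the workers is unrestricted. The PL inequality holds near a compact manifold of minimizers whose normal Hessian is nondegenerate [19]. It also holds for square losses with a uniformly positive definite tangent kernel [20].

Below, $C$ and $c$ denote positive constants such that $C$ and $1/c$ are bounded by fixed polynomials in $\Lambda$. They do not depend on $d$, $m$, $K$ or $\gamma$.

**Theorem 1.** *Suppose Assumptions 1 to 4 hold. Let $0<\varepsilon\le c$, $p\in(0,1)$ and $\ell=\ln\frac{2K}{\gamma\varepsilon p}$, and suppose that $\gamma,\beta\le c/\ell^2$. For any $\theta\in[1/K,1/2]$, Anchor Replay with the parameters in (7) uses*

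$$R\le\frac{C\ell^3}{\theta}\Big(1+\frac{\lambda K\ell}{\theta^2}\Big)\ \text{rounds},\qquad W\le CK\Big(\frac{\ell}{\ln(1/\theta)}\Big)^2\ \text{gradient evaluations per worker}.$$

*With probability at least $1-p$, its output is an $\varepsilon$-replay and satisfies*

$$\max_{k\le K}\|\hat x_k-x_k\|\le e^{C(1+\lambda K)}\,K^2\varepsilon/p. \tag{6}$$

The proof is in Appendix A. Its main step shows that perturbations of the trajectory grow, in mean square, at rate only $O(\lambda)$ per step. Smoothness alone gives the rate $O(\gamma)$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, with $F$ the average of the workers' population objectives. Suppose that the workers' gradient noises are independent, have mean zero, and are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $U$. Let $\gamma=\Lambda^{-1}\sqrt{m/K}$. Fix $A\ge1$ and $a\in(0,1)$, and let $K/(m\ln^4K)$ be large enough in terms of $\Lambda$ and $A$. Then $\max_k\|\hat x_k-x_k\|\le K^{-A}$ can be achieved, with probability at least $1-K^{-A}$, at either of the following costs:*

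1. *$O(\log^4K)$ rounds and $O(K\log^2K)$ gradient evaluations per worker;*
2. *total time $O(K)$, for any latency $D\le K^{1-a}$.*

*The implied constants depend only on $\Lambda$, $A$ and $a$.*

*Proof.* We can take $\beta=0$ and $\nu^2=\Lambda^2/m$, so $\lambda K=1$. Take $p=K^{-A}$, and choose $\varepsilon$ so that the right side of (6) is at most $K^{-A}$, with $\ell=O(\log K)$. Use $\theta=1/2$ for the first claim. For the second, use $\theta=\min\{1/2,K^{-a/4}\}$, which gives $W=O(K)$ and $R=O(K^{3a/4}\log^4K)$. ∎

For the lower bound, a *protocol* is any randomized procedure in which workers query values and gradients of their own losses. They may make adaptive queries between rounds and exchange arbitrary messages in each round.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $0<\gamma\le1$ and $0\le\beta\le\nu\le1$. Consider a protocol that makes at most $Q$ queries in total, in dimension $d\ge K+6000K^2(Q+1)$. Suppose that on every instance satisfying Assumptions 1 to 4 with $\Lambda=2$, it outputs a $\frac1{4\gamma K}$-replay with probability at least $1/2$. Then it uses at least $c_0\lambda K-2$ rounds in the worst case. The same holds if it only has to output a point within distance $1/4$ of $x_K$.*

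The proof is in Appendix B. An overlapping or asynchronous protocol with latency $D$ and running time $T$ can be simulated in $\lfloor T/D\rfloor$ rounds, by cutting time into intervals of length $D$. Such a protocol therefore needs $T\ge D(c_0\lambda K-2)$.

## 5. Conclusions

On smooth PL objectives with a small learning rate and weak drift, the round complexity of synchronous SGD is $1+(\gamma\beta+\gamma^2\nu^2)K$, up to logarithmic factors and regularity constants. At the standard learning rate, an almost linear latency can be absorbed at constant-factor cost without changing the trained model, for any partition of the data. We have not optimized the dependence on $\Lambda$ or the number of derivatives required. It remains open whether the overhead can be reduced to $1+o(1)$, and whether the result extends to momentum and adaptive methods.

## Appendix A. Proof of Theorem 1

Put $r=\Lambda^{-5}/100$ and $r_1=r/(12\Lambda^3)$. The other parameters are

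$$\begin{gathered}
\tau=\Big\lceil\frac{C_1\ell}{\gamma}\Big\rceil,\qquad
q=\max\Big\{1,\Big\lfloor\frac{\theta}{2\Lambda\gamma}\Big\rfloor\Big\},\qquad
N=\max\Big\{1,\Big\lfloor\frac{c_1\theta^2}{\lambda\tau\ell}\Big\rfloor\Big\},\\
P=\Big\lceil\frac{C_2\ell}{\ln(1/\theta)}\Big\rceil,\qquad
S=\Big\lceil\frac{C_3\ell}{\ln(1/\theta)}\Big\rceil .
\end{gathered}\tag{7}$$

If $\lambda=0$, we use a single window. The constants $C$ in Lemmas 2 to 5 do not depend on these parameters. We then choose $c_1,C_1,C_2,C_3$, in this order, and choose the constant $c$ of the theorem last. In particular, we may assume $2\gamma\Lambda\le r$ and $\varepsilon\le r/\Lambda$. Note that $e^\ell$ exceeds each of $K$, $1/c$, $1/p$ and $1/(\gamma\varepsilon)$.

Let $\mathcal F_k$ be generated by $f_0,\dots,f_{k-1}$. By (3) and (5), every point that the algorithm associates with step $k$ is $\mathcal F_k$-measurable. This is why reusing the mini-batches introduces no bias.

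### A.1. Accuracy of the short runs

**Lemma 1.** *A computed run of $h$ steps from $z\in U$ stays within $3e^{12\Lambda\gamma h}\theta^S$ of the exact run.*

*Proof.* If $q=1$, the computation is exact. Otherwise $2\Lambda\gamma q\le\theta$, so (3) is a $\theta$-contraction in the maximum norm. Its fixed point is the exact segment.

Consider a segment of length $q'\le q$ starting from $y$. Let $g=\max_j\|\nabla f_j(y)\|$, with the maximum over all steps of the run. The exact segment stays within $\gamma q'g/(1-\theta)\le2\gamma q'g$ of $y$. So the computed segment has error at most $2\gamma q'g\theta^S$, and it ends within $4\gamma q'g$ of $y$. The value of $g$ therefore grows by a factor of at most $1+8\Lambda\gamma q'$ from one segment to the next.

Initially $g\le3\Lambda$, by (8) below. Each error is later amplified by at most $e^{2\Lambda\gamma h}$. The total error is thus at most $6\Lambda\gamma h\,e^{10\Lambda\gamma h}\theta^S\le3e^{12\Lambda\gamma h}\theta^S$. ∎

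All runs have $h\le2\tau$. We choose $C_3$ so that their error is at most $\varepsilon_1=e^{-C_2\ell}$. Their residuals are then at most $3\varepsilon_1\le\gamma\varepsilon$.

### A.2. Iterates of the gradient map

Let $G(x)=x-\gamma\nabla F(x)$. For $x\in U$ and $0\le t\le1/\Lambda$, smoothness gives $F(x-t\nabla F(x))\le F(x)-\frac t2\|\nabla F(x)\|^2$. This segment therefore lies in $U$, and

$$\|\nabla F(x)\|^2\le2\Lambda(F(x)-F_*),\qquad F(Gx)-F_*\le(1-\gamma/\Lambda)(F(x)-F_*). \tag{8}$$

Define $\phi=\Lambda^{-1}\sqrt{F-F_*}$ on $U$ and $\phi=\Lambda^{-1}\sqrt\Delta$ elsewhere. Since $F=F_*+\Delta$ on the boundary of $U$, the first inequality in (8) shows that $\phi$ is $1$-Lipschitz on $\mathbb R^d$. Write $V(s)=\{\phi\le s\}$. The set $V(10r)$ lies in the interior of $U$. For $x\in U$, (8) gives

$$\phi(Gx)\le\Big(1-\frac{\gamma}{2\Lambda}\Big)\phi(x),\qquad \sum_{k\ge0}\|G^{k+1}x-G^kx\|\le3\Lambda^{5/2}\phi(x). \tag{9}$$

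**Lemma 2.** *On $V(9r)$, for all $n\ge n'\ge0$ and $j=0,1,2,3$,*

$$\|\nabla^j(G^n-G^{n'})\|\le Ce^{-\gamma n'/(10\Lambda)}.$$

*In particular, the first three derivatives of $G^n$ are bounded by $C$, uniformly in $n$.*

*Proof.* Let $y\in V(10r)$ and $y_k=G^ky$. By (9), $y_k$ converges to a local minimizer of $F$, where the Hessian is positive semidefinite. Integrating $\nabla^3F$ along the polygonal path from $y_k$ to that point gives

$$\nabla^2F(y_k)\succeq-3\Lambda^{7/2}\phi(y_k)I.$$

Also $\gamma\sum_k\phi(y_k)\le2\Lambda\phi(y)$. Hence every product of consecutive matrices $I-\gamma\nabla^2F(y_k)$ has norm at most $\exp(6\Lambda^{9/2}\cdot10r)\le2$.

Now fix $x\in V(9r)$ and a unit vector $v$. For $|s|\le r$, put $y_k(s)=G^k(x+sv)$ and $g_k(s)=\nabla F(y_k(s))$. Write $t=\gamma k$. We claim that

$$\|y_k^{(j)}(s)\|\le C(1+t)^{j-1}\qquad(1\le j\le4).$$

The case $j=1$ is the bound on products. For $j\ge2$, the chain rule gives

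$$y_{k+1}^{(j)}=(I-\gamma\nabla^2F(y_k))\,y_k^{(j)}-\gamma T_k,\qquad y_0^{(j)}=0.$$

Each term of $T_k$ is a derivative of $F$ of order at most five, applied to at least two lower derivatives of $y_k$ whose orders add up to $j$. By induction, $\|T_k\|\le C(1+t)^{j-2}$. Summing over $k$ and using the bound on products proves the claim.

We now have two bounds on $[-r,r]$:

$$\|g_k\|\le Ce^{-t/(2\Lambda)},\qquad \|g_k^{(4)}\|\le C(1+t)^3.$$

We interpolate between them. For $0<u\le r$, the cubic Taylor polynomial of $g_k$ at zero is bounded on $[-u,u]$ by $\|g_k\|_\infty+u^4\|g_k^{(4)}\|_\infty$. All norms on cubic polynomials are equivalent. Applying this to each linear functional of $g_k$ gives

$$\|g_k^{(j)}(0)\|\le C\big(u^{-j}\|g_k\|_\infty+u^{4-j}\|g_k^{(4)}\|_\infty\big)\qquad(j\le3).$$

With $u=re^{-t/(8\Lambda)}$, the right side is at most $C(1+t)^3e^{-t/(8\Lambda)}\le Ce^{-t/(10\Lambda)}$. By polarization, the same bound holds for $\|\nabla^j(\nabla F\circ G^k)(x)\|$. It remains to sum this bound in the identity $G^n-G^{n'}=-\gamma\sum_{k=n'}^{n-1}\nabla F\circ G^k$. ∎

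### A.3. SGD stays near the minimizers

**Lemma 3.** *Let $y_0\in U$ satisfy $F(y_0)\le F_*+\Delta/4$. Let $(y_k)$ be adapted, with $y_{k+1}=y_k-\gamma\nabla f_k(y_k)+e_k$. With probability at least $1-e^{-10\ell}$,*

$$\phi(y_k)\le e^{-\gamma k/(4\Lambda)}\phi(y_0)+r_1/2 \tag{10}$$

*for every $k\le K$ such that $\|e_0\|,\dots,\|e_{k-1}\|\le\gamma\varepsilon$. The same holds, conditionally on the past, for a sequence started at a later step.*

*Proof.* The variables

$$M_k=-\mathbf 1_{\{y_k\in U\}}\big\langle\nabla F(Gy_k),\ \eta_k(y_k)-\mathbb E[\eta_k(y_k)\mid\mathcal F_k]\big\rangle$$

are martingale differences bounded by $C$. Put $\rho=1-\gamma/(2\Lambda)$. By Azuma's inequality and a union bound, with the stated probability,

$$\gamma\sum_{j<k}\rho^{k-1-j}M_j\le C\sqrt{\gamma\ell}\qquad\text{for all }k\le K.$$

On this event we argue by induction. Suppose (10) holds up to step $k$ and $\|e_k\|\le\gamma\varepsilon$. Then $\|y_{k+1}-Gy_k\|\le2\gamma\Lambda\le r$. Hence $\phi(y_{k+1})<\sqrt\Delta/\Lambda$, so $y_{k+1}\in U$. With $Y_k=F(y_k)-F_*$, smoothness and (8) give

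$$\begin{aligned}
Y_{k+1}&\le(1-\gamma/\Lambda)Y_k+\gamma(\beta+\varepsilon)\sqrt{2\Lambda Y_k}+\gamma M_k+2\gamma^2\Lambda^3\\
&\le\rho Y_k+\gamma\Lambda^2(\beta+\varepsilon)^2+\gamma M_k+2\gamma^2\Lambda^3.
\end{aligned}$$

Therefore $Y_{k+1}\le\rho^{k+1}Y_0+C\big((\beta+\varepsilon)^2+\gamma+\sqrt{\gamma\ell}\big)$. For small $c$, the last term is at most $(\Lambda r_1/2)^2$. Taking square roots proves (10) at step $k+1$. ∎

### A.4. Sensitivity of the trajectory

For the analysis only, we switch the noise off away from the minimizers. Let

$$\chi=\max\{0,\min\{1,\,5-\phi/r\}\},\qquad\tilde\eta_k=\chi\eta_k.$$

The function $\chi$ equals one on $V(4r)$, vanishes outside $V(5r)$, and is $1/r$-Lipschitz. Hence $\tilde\eta_k$ satisfies Assumptions 3 and 4 with $C\nu$ and $C\beta$ in place of $\nu$ and $\beta$.

A *damped run* is an adapted sequence

$$X_{k+1}=GX_k-\gamma\tilde\eta_k(X_k)+e_k,\qquad \|e_k\|\le\gamma\varepsilon.$$

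It is *exact* if all $e_k$ vanish. A damped run never leaves $V(6r)$. Indeed, from $V(5r)$ one step increases $\phi$ by at most $2\gamma\Lambda\le r$. From the rest of $V(6r)$ there is no noise, and the contraction in (9) absorbs $e_k$.

For a map $h$, define

$$w_k^h(x)=h\big(Gx-\gamma\tilde\eta_k(x)\big)-h(Gx).$$

**Lemma 4.** *Suppose that the first three derivatives of $h$ are bounded by $C$ on $V(9r)$. Write $w=w_k^h$. For $x,x'\in V(6r)$,*

$$\|w(x)\|\le C\gamma,\qquad \mathbb E\|w(x)\|^2\le C\lambda,\qquad\|\mathbb Ew(x)\|\le C\lambda, \tag{11}$$

$$\mathbb E\|w(x)-w(x')\|^2\le C\lambda\|x-x'\|^2,\qquad\|\mathbb E[w(x)-w(x')]\|\le C\lambda\|x-x'\|. \tag{12}$$

*Proof.* Put $\zeta=\tilde\eta_k(x)$ and $y_t=Gx-t\gamma\zeta$. Define $\zeta'$ and $y'_t$ in the same way from $x'$. Taylor's formula gives

$$w(x)=-\gamma\int_0^1\nabla h(y_t)\zeta\,dt=-\gamma\nabla h(Gx)\zeta+\gamma^2\int_0^1(1-t)\nabla^2h(y_t)[\zeta,\zeta]\,dt.$$

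These expressions imply (11). If $\|x-x'\|\ge r$, then (12) follows from (11).

Otherwise, the segment from $y_t$ to $y_t'$ lies in $V(9r)$, and its length is at most $2\|x-x'\|+\gamma\|\zeta-\zeta'\|$. The first expression for $w$ gives

$$\|w(x)-w(x')\|\le C\gamma\big(\|\zeta-\zeta'\|+\|\zeta\|\,\|x-x'\|\big),$$

which proves the first bound in (12). In the second expression, the means of the linear terms differ by at most $C\gamma\beta\|x-x'\|$. The remainders differ by at most

$$C\gamma^2\big(\|\zeta\|^2\|x-x'\|+(\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|\big).$$

By Cauchy–Schwarz, this has expectation at most $C\gamma^2\nu^2\|x-x'\|$. ∎

For an exact damped run, telescoping $G^{k-j}X_j$ over $j$ gives

$$X_k=G^kX_0+\sum_{j<k}w_j^{G^{k-1-j}}(X_j). \tag{13}$$

For a general damped run in $V(6r)$, Lemma 2 shows that (13) holds up to an error of norm $Ck\gamma\varepsilon$.

**Lemma 5.** *Let $X$ and $X'$ be damped runs from fixed points of $V(6r)$, and let $X$ be exact. Then*

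$$\|X_k-X_k'\|_{L^2}\le Ce^{C\lambda k}\big(\|X_0-X_0'\|+k\gamma\varepsilon\big).$$

*If $X'$ is also exact, the term $k\gamma\varepsilon$ can be dropped.*

*Proof.* The maps $G^k$ are $C$-Lipschitz on $V(6r)$. For points at distance less than $r$, this follows from the derivative bound. For other points, it follows from $\|G^kx-x\|\le C$.

Put $a_k=\|X_k-X_k'\|_{L^2}$. Subtract the two expansions (13), and split each summand into its conditional mean and a martingale difference. By (12),

$$a_k\le C(a_0+k\gamma\varepsilon)+C\Big(\lambda\sum_{j<k}a_j^2\Big)^{1/2}+C\lambda\sum_{j<k}a_j.$$

This proves the lemma if $\lambda=0$. Otherwise, for $\omega>0$, let $B=\max_{j\le k}e^{-\omega j}a_j$. Applying the inequality at every index up to $k$ gives

$$B\le C(a_0+k\gamma\varepsilon)+C\big(\sqrt{\lambda/\omega}+\lambda/\omega\big)B.$$

Take $\omega$ to be a large enough multiple of $\lambda$ that the last term is at most $B/2$. ∎

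### A.5. One window

**Lemma 6.** *Suppose a window starts from $x\in V(r_1)$. Conditionally on the past, with probability at least $1-e^{-5\ell}$, all residuals of its output have norm at most $\gamma\varepsilon$.*

*Proof.* If the window has one block, this follows from Lemma 1. Otherwise its length $n$ satisfies

$$\lambda n\le c_1\theta^2/\ell. \tag{14}$$

Number its steps from zero. Let $\mathcal B\subset V(2r)$ be the ball of radius $r$ around $x$. Let $\tilde I_j$ be the increments (4), computed with exact damped runs. Define recursively

$$u_0=x,\qquad u_j=\Pi\Big(x+\tilde I_0+\sum_{i=1}^{j-1}\tilde I_i(u_{i-1})\Big).$$

*Step 1: the points $u_j$ are the true anchors.* Let $X$ be the exact damped run from $x$. By (9), $\|G^kx-x\|\le r/4$. By (11) and (14), the conditional means in (13) add up to at most $C\lambda n\le r/4$ in norm.

We use Bernstein's inequality in Hilbert space [21, Theorem 3.4]. If martingale differences have norm at most $b$, and their conditional second moments add up to at most $v$, then their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$.

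Apply it to the centered terms of (13), with $b=C\gamma$, $v=C\lambda n$ and $t=r/4$, and take a union bound over $k$. For small $c_1$ and $c$, the run $X$ stays in $\mathcal B$ with probability at least $1-e^{-10\ell}$. On that event the cutoff is inactive, the increments telescope, and the projections do nothing. Hence $u_j=X_{j\tau}$ and $u_{j+1}=\Psi_j(u_j)$.

*Step 2: a damped version of the algorithm.* Let $\tilde z^{(s)}$ be the anchors after $s$ updates (5), when $\hat I_i$ is replaced by $\tilde I_i+(\hat I_i-I_i)$. By Lemma 1, $\|\hat I_i-I_i\|\le2\varepsilon_1$ on $\mathcal B$.

Each $\tilde z_j^{(s)}$ lies in $\mathcal B$ and is $\mathcal F_{j\tau}$-measurable. By Lemma 3, the exact runs started from all these points stay in $V(4r)$, except with probability $PKe^{-10\ell}\le e^{-7\ell}$. On that event $\tilde I_i=I_i$ at every point used. The damped and actual algorithms then produce the same anchors.

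*Step 3: contraction.* Put $E_s=\max_j\|\tilde z_j^{(s)}-u_j\|_{L^2}$. Consider an exact damped run $X$ from $z\in\mathcal B$ across blocks $i-1$ and $i$. Subtracting (13) at times $2\tau$ and $\tau$ gives

$$\tilde I_i(z)=(G^{2\tau}-G^\tau)(z)+\sum_{k<2\tau}w^{h_k}_{(i-1)\tau+k}(X_k).$$

Here $h_k=G^{2\tau-1-k}-G^{\tau-1-k}$ for $k<\tau$, and $h_k=G^{2\tau-1-k}$ otherwise.

Apply this identity to $z=\tilde z_{i-1}^{(s)}$ and to $z=u_{i-1}$. By Lemma 5 and (14), the two runs stay within $CE_s$ of each other in $L^2$. By Lemmas 2 and 4, the difference of the two increments is therefore $M_i+H_i$, where

$$\|M_i\|_{L^2}\le C\sqrt{\lambda\tau}\,E_s,\qquad\|H_i\|_{L^2}\le C\big(\lambda\tau+e^{-\gamma\tau/(10\Lambda)}\big)E_s.$$

The term $M_i$ is a sum of martingale differences belonging to blocks $i-1$ and $i$. Thus the $M_i$ with even $i$ are orthogonal to one another, and so are those with odd $i$. Since $\Pi$ is nonexpansive,

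$$E_{s+1}\le C\big(\sqrt{\lambda n}+\lambda n+Ke^{-\gamma\tau/(10\Lambda)}\big)E_s+2K\varepsilon_1\le\theta E_s+2K\varepsilon_1.$$

The last inequality holds for small $c_1$ and large $C_1$, by (14) and $\theta\ge1/K$. As $E_0\le1$, we obtain $E_P\le5Ke^{-C_2\ell}$.

*Step 4: joining the blocks.* By Markov's inequality, for large $C_2$,

$$\max_j\|\tilde z_j^{(P)}-u_j\|\le e^{-C_2\ell/2}$$

with probability at least $1-e^{-10\ell}$. Suppose that this event and those of Steps 1 and 2 occur. The map $\Psi_j$ is $e^{2\Lambda\gamma\tau}$-Lipschitz, and $\gamma\tau\le2C_1\ell$. The residual where two blocks meet is therefore at most

$$(1+e^{4\Lambda C_1\ell})\,e^{-C_2\ell/2}+2\varepsilon_1\le\gamma\varepsilon$$

for large $C_2$. Lemma 1 bounds all other residuals. The three failure probabilities add up to less than $e^{-5\ell}$. ∎

### A.6. Completing the proof

*Residuals.* Let $K_0=\lceil4\Lambda\gamma^{-1}\ln(2/r_1)\rceil$, which is at most $\tau$ for large $C_1$. Apply Lemma 3 to the output. On its good event, $\hat x_k\in V(r_1)$ for every $k\ge K_0$ at which all earlier residuals are at most $\gamma\varepsilon$. The first block has such residuals by Lemma 1. So the first window containing a larger residual must start in $V(r_1)$. By Lemma 6, the output is an $\varepsilon$-replay except with probability $e^{-10\ell}+Ke^{-5\ell}$.

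*Distance to the synchronous iterates.* For $k\le K_0$, smoothness gives

$$\|\hat x_k-x_k\|\le K_0\gamma\varepsilon\,e^{2\Lambda\gamma K_0}\le e^C\varepsilon.$$

If $K>K_0$, condition on $\mathcal F_{K_0}$ and suppose that $x_{K_0}$ and $\hat x_{K_0}$ lie in $V(r_1)$. Start an exact damped run from $x_{K_0}$. Start a second damped run from $\hat x_{K_0}$, taking $e_k$ to be the output's residual when its norm is at most $\gamma\varepsilon$, and zero otherwise. By Lemma 5, the two runs differ by at most $e^{C(1+\lambda K)}K\varepsilon$ in $L^2$ at each step.

On the preceding good events, and the good event of Lemma 3 for $(x_k)$, these runs coincide with $(x_k)$ and $(\hat x_k)$. Markov's inequality and a union bound give (6), with additional failure probability at most $p/2$. The total failure probability is at most $2e^{-10\ell}+Ke^{-5\ell}+p/2\le p$.

*Cost.* Each step belongs to at most two runs per anchor update and to one final run. Hence $W\le(2P+1)SK$. A window takes at most $(P+1)S\lceil2\tau/q\rceil\le C\ell^3/\theta$ rounds. For $\lambda>0$ we have $N\tau\ge c_1\theta^2/(2\lambda\ell)$, so there are at most $C(1+\lambda K\ell/\theta^2)$ windows, counting the first block as one. This proves Theorem 1. ∎

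## Appendix B. Proof of Theorem 2

We may assume $\lambda>0$. Take $F\equiv0$, $U=\mathbb R^d$ and $x_0=0$. Divide the steps into $J=\lfloor K/n\rfloor$ phases of $n$ steps, and give any remaining steps the zero loss. Step $k$ has a unit vector $u_k$ and a sign $\xi_k$. With an absolute constant $C_0\ge1$ chosen below, we use one of two constructions.

- If $\gamma^2\nu^2\ge\gamma\beta$, put $b=\nu/C_0$ and $n=\lceil(\gamma b)^{-2}\rceil$. All the $u_k$ are orthonormal, and the signs are independent and uniform.
- Otherwise, put $b=\beta/C_0$ and $n=\lceil(\gamma b)^{-1}\rceil$. The vector $u_k$ is constant within each phase, different phases have orthogonal vectors, and all signs are $+1$.

In both cases, the sum $\gamma b\sum\xi_ku_k$ over a phase has norm in $[1,2]$. Also $J\ge c_0\lambda K-1$ with $c_0=1/(4C_0^2)$. The distinct vectors are drawn as a uniformly random orthonormal family. Let $\Pi_t$ be the projection onto the span of the vectors of phase $t$.

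**The losses.** Fix three smooth bounded functions:

- $\psi$ is zero on $[0,1/16]$ and one on $[1/4,\infty)$;
- $\sigma$ has compact support, and $\sigma(s)=s$ on $[-4,4]$;
- $\kappa$ is one on $[0,1]$ and zero on $[4,\infty)$.

For a step $k$ of phase $t$, set

$$f_k(x)=-b\,\xi_k\,\psi(\|\Pi_{t-1}x\|^2)\,\sigma(\langle u_k,x\rangle)\,\kappa\Big(\frac{\|x\|^2}{9K}\Big),$$

omitting the factor $\psi$ when $t=1$. Each of the three factors has value, gradient and Hessian bounded by an absolute constant. We can therefore choose $C_0$ so that $\nabla f_k$ is bounded by $C_0b$ and is $C_0b$-Lipschitz. For every fixed choice of the vectors, Assumptions 1 to 4 then hold with $\Lambda=2$.

Give the losses of phase $t$ to the workers whose index has the parity of $t$, rescaled so that the average is $f_k$. The other workers receive the zero loss.

**What a replay must contain.** Let $\hat x$ be a $\frac1{4\gamma K}$-replay. We claim that, during the phases,

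$$\Big\|\hat x_k-\gamma b\sum_{j<k}\xi_ju_j\Big\|\le\frac{k}{4K}.$$

Suppose this holds at a step $k$ of phase $t$. Then $\|\Pi_{t-1}\hat x_k\|\ge3/4$ if $t>1$. Also $|\langle u_k,\hat x_k\rangle|<4$ and $\|\hat x_k\|<3\sqrt K$. Hence $\nabla f_k(\hat x_k)=-b\xi_ku_k$, and the claim follows at step $k+1$. The remaining steps contribute only their residuals. Consequently,

$$\|\Pi_J\hat x_K\|\ge3/4\qquad\text{and}\qquad\|\hat x_K\|\le3\sqrt K. \tag{15}$$

The same inequalities hold for every point within distance $1/4$ of $x_K$.

**What a protocol can learn.** A protocol with $R$ rounds has $R+1$ stages of local computation. Suppose $R+1<J$. Consider a modified execution in which, during stage $s$, every query to a phase $t>s$ is answered with value and gradient zero.

Fix the signs and the protocol's random choices. By induction, the state of a worker during stage $s$ depends only on the vectors of phases up to $s$. If the worker has the parity of $s+1$, it depends only on phases up to $s-1$. So when a holder of phase $t>s$ queries a point $x$, its state does not involve the vectors of phase $t-1$ or later.

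Condition on the vectors that this state may depend on. The vectors of phase $t-1$ are then uniformly distributed in a subspace of dimension at least $d-K$, so

$$\mathbb E\|\Pi_{t-1}x\|^2\le\frac{K\|x\|^2}{d-K}.$$

The true answer is zero unless $\|x\|<6\sqrt K$ and $\|\Pi_{t-1}x\|>1/4$. By Markov's inequality, this happens with conditional probability at most $576K^2/(d-K)$. If it happens for no query, the true and modified executions coincide.

The output of the modified execution depends only on phases before $J$. By the same argument, it satisfies (15) with probability at most $16K^2/(d-K)$. The true protocol therefore succeeds with probability at most

$$\frac{576K^2(Q+1)}{d-K}<\frac1{10}.$$

Some fixed choice of the vectors has success probability below $1/2$, which is a contradiction. Hence $R\ge J-1\ge c_0\lambda K-2$. ∎
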